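# Byzantine-Robust Decentralized Averaging: Dimension-Free Error at the Bandwidth of Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a trusted server, vectors can be averaged despite Byzantine workers with a squared error proportional to the *operator norm* of their covariance. On sparse networks, existing guarantees are proportional to its *trace*, which can be larger by a factor of the dimension. We show that this loss is avoidable. Let the honest subgraph have algebraic connectivity at least $\mu$, let each honest node have Byzantine neighbors of total weight at most $b$, and set $\delta=2b/\mu$. For every $\delta<1$, a polynomial-time protocol makes the honest nodes agree exactly on an estimate of their mean, with squared error $O(\delta(1-\delta)^{-3}\|\Sigma\|_{\rm op})$ with high probability. The breakdown point is optimal, and so is the order of the error when $\delta$ is bounded away from 1. Up to logarithmic factors, each edge carries $d$ numbers, plus an overhead polynomial in the size of the network. The protocol uses neither cryptography nor knowledge of the topology.

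## 1 Introduction

When many devices train a model together, some of them may be *Byzantine* (Lamport et al., 1982) and send arbitrary messages. High dimension helps these devices. A message can be as close to the mean as the honest ones, and still push in the same direction as every other corrupted message. A server sees all the messages and can detect this direction. In a peer-to-peer network, nobody sees them all.

We consider a weighted graph $\mathcal G$ whose $n$ honest nodes form an unknown set $H$ and induce a subgraph $\mathcal G_h$. These nodes aim to solve
$$\min_{x\in\mathbb R^d}\ f_H(x):=\frac1n\sum_{i\in H}f_i(x).\tag{1}$$
The central case is *average consensus*, in which node $i$ holds a vector $x_i$ and the target is the mean. We write
$$\bar x=\frac1n\sum_{i\in H}x_i,\qquad \Sigma=\frac1n\sum_{i\in H}(x_i-\bar x)(x_i-\bar x)^T .$$
A server facing a small fraction $\delta$ of Byzantine workers can reach squared error $O(\delta\|\Sigma\|)$. Robust gossip guarantees scale with $\operatorname{Tr}\Sigma$, which can be $\min(d,n-1)$ times larger.

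The two obvious remedies fail. A node with $D$ neighbors could apply the server's rule locally, but the covariance it sees has rank at most $D$, so its norm is at least $1/D$ of its trace. Nodes could also forward raw vectors, but this multiplies the traffic by $n$, and Byzantine relays can forge what they forward.

**Related works.** Gaucher et al. (2024) clip the updates of a dual method with a global threshold. Their sufficient condition for robustness degrades with the dimension, and they assume the global coordination that the threshold requires. He et al. (2022), Wu et al. (2023) and Gaucher et al. (2025) study local rules. The last of these works gives the best guarantee we know of on sparse graphs. With $\delta'=4b/\mu<1$, its squared error is at most $4\delta'\operatorname{Tr}\Sigma/(\gamma(1-\delta')^2)$, where $\gamma$ is the spectral gap. It also shows that $\mu>2b$ is necessary.

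Operator-norm guarantees come from robust statistics (Diakonikolas et al., 2017; Steinhardt et al., 2018), and have been applied to learning with a server (Zhu et al., 2023; Allouah et al., 2023b). Choudhary et al. (2024) show that they are lost when the estimator is run separately on fixed blocks of coordinates.

In distributed computing, Dwork et al. (1988), Upfal (1994) and Bafna and Minzer (2025) simulate complete networks on sparse ones of known topology. Augustine et al. (2025) reach almost-everywhere agreement on unknown expanders with $o(n/\log n)$ faults. Sending every input to one place through such a simulation still delivers $nd$ numbers there.

**Contributions.** We (i) attain the operator-norm error on every network with $\mu>2b$, with exact agreement and in polynomial time, (ii) do so with a traffic per edge whose leading term is that of a few gossip steps, and (iii) transfer the guarantee to Problem (1). The main idea is to average without any protection, and to audit a small random set of coordinates afterwards. A Perron eigenvalue shows that the adversary can make only polynomially many audits fail, even though it may invent new identities at each of them. Borrowed tools are credited where they are used.

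**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $[d]=\{1,\dots,d\}$. For a set $A$ of coordinates, $x_A$ and $\Sigma_A$ are the restrictions to $A$. For a function $g$ on vertices, $g(T)=\sum_{u\in T}g_u$. The total weight of the edges between $T$ and $T'$ is $w(T,T')$. All polynomials and $O(\cdot)$ constants are universal.

## 2 Deriving AuditedAveraging

This section first shows how honest nodes can coordinate on short messages. It then uses this coordination to supervise the averaging of long vectors.

**Setting:** Communication is synchronous. Each node numbers its incident edges, called *ports*, and knows their weights $w_{ij}=w_{ji}>0$. Weights are scaled so that they sum to at most $1/4$ at each honest node. The $n\ge2$ honest nodes have distinct identifiers of $O(\log N)$ bits, which the adversary may copy. Inputs are in fixed-point format: $x_i\in\mathbb Z^d$ with entries in $[-2^\ell,2^\ell]$. The word size is $\omega=\ell+\lceil\log_2(Nd)\rceil$.

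Byzantine nodes collude and are computationally unbounded. They see all inputs and messages, and they see each random bit as soon as it is drawn.

**Assumption 1.** The nodes know $\mu>2b>0$ and an integer $N\ge n$ such that:

1. the second smallest eigenvalue of the Laplacian $L_h$ of $\mathcal G_h$ is at least $\mu$;
2. the edges from each honest node to Byzantine nodes weigh at most $b$ in total;
3. $\mu$, $b$ and all weights are multiples of $1/N$.

We work under this assumption, and set
$$\delta=\frac{2b}\mu,\quad \kappa=\frac{300\,\delta}{(1-\delta)^3},\quad R=\Big\lceil\frac{\ln 2N}{\mu}\Big\rceil,\quad \tau=\frac1{8N^2},\quad Q=\frac{R+1}\tau,\quad M=NQ .$$
A value is *common* if all honest nodes hold it. A subroutine is *cheap* if it is deterministic, takes $\mathrm{poly}(N)$ rounds and polynomial local time, and sends $\mathrm{poly}(N)\Lambda$ bits per edge when the nodes submit strings of at most $\Lambda\ge1$ bits. All proofs are in Appendix A.

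### 2.1 Global coordination on short messages

**Proposition 1 (Consensus and board).** There are cheap subroutines for the following tasks.

1. *Consensus.* Each honest node submits a bit. The output is a common bit submitted by at least one honest node.
2. *Posting.* Each honest node submits a string. The output is a common set of at most $M$ strings, the *board*, which contains all the honest strings.

The board is not authenticated, and most of it may be forged. It nevertheless lets the nodes draw a picture of the network.

**Definition 1 (Map).** A *map* $\mathcal M$ is a common loopless multigraph with at most $M$ vertices and the following properties.

- Each vertex has a label and a list of ports. The port weights are positive multiples of $1/N$ and sum to at most $1/4$.
- Each edge joins two ports of equal weight, and each port belongs to at most one edge.
- Honest nodes occupy distinct vertices, which carry their true labels and ports. Each honest node knows its own vertex.
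- Every edge of $\mathcal G_h$ is present, between its true ports.

We identify $H$ with its vertices and call the other vertices *fake*. Let $P_{\mathcal M}$ be the weighted adjacency matrix, with diagonal entry at $u$ equal to one minus the weight of all ports of $u$, used or not. The map is *trimmed* if every entry of $P_{\mathcal M}^{4R}$ is at least $\tau^4$. In particular, a trimmed map is connected.

**Proposition 2 (Mapping).** A cheap subroutine builds a map for any labels chosen by the honest nodes. Another one turns any map into a trimmed map by deleting fake vertices.

Expansion then allows most fake vertices to be set aside.

**Proposition 3 (Roster and center).** Given a map, cheap subroutines compute:

1. a common set of vertices $S\supseteq H$, the *roster*, with $|S|\le n/(1-\delta)$;
2. for common rational numbers $(y_u)_{u\in S}$, a common *center* $m$ with $\frac1n\sum_{i\in H}(y_i-m)^2\le\frac3{1-\delta}\operatorname{Var}_H(y)$.

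Both send only $\mathrm{poly}(N)$ bits per edge.

### 2.2 Filtering

We use the spectral filter of Diakonikolas et al. (2017) and Steinhardt et al. (2018). As in Kane et al. (2024), its weights are kept from one set of coordinates to the next. Scores are measured from the center above, because honest vertices may be a minority of $S$.

The weights $q_u$ start at 1 on $S$ and at 0 elsewhere. Let $A\subseteq[d]$, and suppose that vectors $(x_{u,A})_{u\in S}$ are common and equal to the true inputs on $H$. Set
$$\theta_A=\frac1{q(S)}\sum_u q_ux_{u,A},\qquad \Gamma_A=\sum_u q_u(x_{u,A}-\theta_A)(x_{u,A}-\theta_A)^T .$$

**Definition 2 (Test).** $\mathrm{Test}(A,\beta)$ *passes* if $\|\Gamma_A\|\le30|S|\beta/(1-\delta)^2$. Otherwise it *fails*, and the nodes update the weights as follows.

1. Compute a rational $v\neq0$ with $v^T\Gamma_Av\ge\frac12\|\Gamma_A\|\|v\|^2$.
2. Compute the center $m$ of the numbers $\langle v,x_{u,A}\rangle$, and the scores $t_u=(\langle v,x_{u,A}\rangle-m)^2$.
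3. Subtract $r_u=q_ut_u/\max\{t_{u'}:q_{u'}>0\}$ from each $q_u$, and round up to a multiple of $1/|S|$.

The test is *valid* if $\beta\ge\|\Sigma_A\|$.

**Proposition 4 (Filter).** At most $|S|$ tests fail after the weights are initialized. If all tests since then are valid, then $q(S)>0$, and every test that passes satisfies $\|\theta_A-\bar x_A\|^2\le\kappa\beta$.

Using the full inputs as labels already gives a deterministic dimension-free estimator. However, it sends $\mathrm{poly}(N)\,d$ words per edge. We now remove the factor $\mathrm{poly}(N)$.

### 2.3 Auditing an unprotected average

Running a fast protocol and investigating its failures is the principle of dispute control (Beerliová-Trubíniová and Hirt, 2006). Random checks of an aggregate appear in Przydatek et al. (2003). These methods rely on fixed identities. Here, a fake vertex that is caught can simply be replaced in the next map.

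**Tree sum.** Fix a trimmed map $\mathcal M$, a common rooted spanning tree, weights $q$, and a set $J$ of coordinates. Each honest node plays the role of its vertex, through its ports.

The integer vectors $|S|q_ux_{u,J}$ are summed towards the root, and the total is sent back down. Each vertex then *announces* its copy of the total on all its edges in $\mathcal M$. Arithmetic is modulo $4M^22^\ell$, with representatives centered at zero, and malformed messages are read as zero. Node $i$ divides its total by $|S|q(S)$ to obtain its result $y^i$.

**Audit.** To audit a set $B\subseteq J$, the nodes build a new map. The label of a node consists of its vertex in $\mathcal M$, its input on $B$, and all it sent and received on $B$ during the tree sum. Let $\pi(u)$ be the old vertex named by a new vertex $u$. The new map is cleaned in three steps.

1. Delete $u$ unless it has the ports of $\pi(u)$, its input is in range, and its sent messages are those prescribed to $\pi(u)$ given its input and received messages.
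2. Delete an edge unless $\pi$ sends it to an edge of $\mathcal M$ with the same port numbers, and its two ends report the same messages on it.
3. Trim the map.

Call the result $\mathcal M'$. The audit is *clean* if $\pi:\mathcal M'\to\mathcal M$ is an isomorphism.

**Proposition 5 (Audits).**

1. $\mathcal M'$ is a trimmed map.
2. A clean audit provides common vectors $x_{u,B}$ that are true on $H$. On $B$, every honest result equals $\theta_B$, and every announcement received by an honest node agrees with its own total.
3. If $\mathcal M$ is replaced by $\mathcal M'$ after each audit that is not clean, then at most $M(1+NM\tau^{-8})$ audits are not clean.

The last bound does not depend on $d$ or on the number of audits. If the coordinates are split into many more blocks than this, repeating the failed blocks costs little.

**Random blocks.** Different blocks may be averaged with different weights, so their squared errors add up. Each of $K$ blocks must therefore have covariance of norm about $\|\Sigma\|/K$. The audited coordinates must also be unpredictable. The next result provides both, although the adversary sees the honest random bits before choosing its own. It follows the idea of sampling from a weak random source (Zuckerman, 1997), with the code of Alon et al. (1992).

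**Proposition 6 (Common sampling).** Let $K$ be a power of two, $\xi\in(0,1)$ and $\lambda\ge1$. There is a multiple $d_0=\mathrm{poly}(N,K,1/\xi,\lambda)$ of $K$ such that the following holds when $d_0$ divides $d$. By posting random strings of $O(\lambda+\log(NK/\xi))$ bits, the nodes obtain a common partition $I_1,\dots,I_K$ of $[d]$. For any $f:[d]\to[-1,1]$ fixed before the draw, with probability at least $1-2^{-\lambda}$,
$$\Big|\sum_{c\in I_k}f(c)-\frac1K\sum_{c\in[d]}f(c)\Big|\le\xi d\qquad\text{for all }k.$$

Sampling only controls bounded functions, so coordinates with large variance are treated separately. Let $K$ be the smallest power of two above $N^{c_0}$, for a large universal constant $c_0$. Take $\xi=1/(16N^4K^3)$, and pad the inputs with zeros so that $d_0$ divides $d$.

---

**Algorithm 1: AuditedAveraging$(\sigma^2)$**

Set $\nu=N^2K\sigma^2/d$.

1. Send $x_i$ to all neighbors. Post, for each port, the $d/K$ coordinates on which the received vector differs most from $x_i$. Coordinates that appear on the board are *heavy*, and the others are *light*.
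2. Build a map whose labels are the inputs on the heavy set $J_0$. Compute its roster and initialize $q$. Repeat $\mathrm{Test}(J_0,\sigma^2)$ until it passes, and output $\theta_{J_0}$ on $J_0$.
3. Draw a partition, and let $J_k$ be the set of light coordinates in $I_k$. Build a trimmed map $\mathcal M$, compute its roster and initialize $q$.
4. For each block $J=J_1,\dots,J_K$, repeat the following *attempt* until $J$ is accepted.
   - **(a)** Run the tree sum on $J$.
   - **(b)** Post one coordinate of $J$ on which an announcement differs from the node's own total, if there is one. Also post one on which $(y^i_c-x_{i,c})^2>2(\kappa+N)\nu$, if there is one. Let $C$ be the set of coordinates of $J$ on the board.
   - **(c)** Draw a fresh partition, and let $A$ be the intersection of $J$ with its first part.
   - **(d)** Audit $A\cup C$. If the audit is not clean, replace $\mathcal M$ by $\mathcal M'$, recompute the roster, initialize $q$, and end the attempt.
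   - **(e)** Run $\mathrm{Test}(A,3\sigma^2/K^2)$, then $\mathrm{Test}(\{c\},\nu)$ for each $c\in C$. End the attempt at the first failure. If all tests pass, accept $J$ and output $y^i$ on it.

All nodes stop and output the zero vector if $q(S)=0$, if $|J_k|>2d/K$ for some $k\ge1$, or if $|A|>3d/K^2$.

---

## 3 Dimension-free averaging

### 3.1 Main result

**Theorem 1.** Suppose that Assumption 1 holds, and let $\lambda\ge1$. The following holds for all inputs and all Byzantine strategies.

1. In AuditedAveraging$(\sigma^2)$, all honest nodes output the same vector $\hat x$. Each sends $O(d\omega)+\mathrm{poly}(N,\omega,\lambda)$ bits per edge in total. If $\sigma^2\ge\|\Sigma\|$, then $\|\hat x-\bar x\|^2\le5\kappa\sigma^2$ with probability at least $1-2^{-\lambda}$.
2. Without any knowledge of $\Sigma$, and with $O(d\omega^2)+\mathrm{poly}(N,\omega,\lambda)$ bits per edge, the honest nodes can output a common vector $\hat x$ such that, with probability at least $1-2^{-\lambda}$,
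$$\|\hat x-\bar x\|^2\le90\,\kappa\,\|\Sigma\|=O\Big(\frac{\delta}{(1-\delta)^3}\Big)\,\|\Sigma\| .$$

Both protocols take $\mathrm{poly}(N)$ rounds and polynomial local time.

Compared with the bound of Gaucher et al. (2025), the trace becomes the operator norm, the factor $1/\gamma$ disappears, and the condition $\mu>4b$ becomes $\mu>2b$. For instance, let the inputs be orthogonal vectors of squared norm $n$, on an expander of constant degree with $\delta$ fixed. Then $\operatorname{Tr}\Sigma=n-1$ and $\|\Sigma\|=1$, so the guarantee improves from $O(n)$ to $O(1)$.

**Cost.** One step of plain gossip sends $d$ words per edge. For a fixed network and large $d$, Algorithm 1 therefore costs as much as a constant number of such steps. However, the polynomials in $N$ have high degree, and we have optimized neither them nor the constants. The theorem shows what is achievable, and the protocol is not practical as it stands.

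### 3.2 Optimality

The next bounds use standard indistinguishability arguments (Fischer et al., 1986; Allouah et al., 2023a; Gaucher et al., 2025). They hold with unlimited communication.

**Proposition 7.** Suppose that a protocol ensures agreement and $\|\hat x-\bar x\|^2\le\kappa'\|\Sigma\|$ with probability at least $3/4$, on all networks with given parameters $\mu$ and $b$.

1. For every rational $\delta\in(0,1)$, there are parameters with $2b/\mu=\delta$ for which $\kappa'\ge\delta/(2-\delta)$.
2. There are parameters with $\mu=2b$ for which no finite $\kappa'$ is possible.

## 4 Beyond averaging

Since agreement is exact, the honest nodes can run gradient descent on a single model. Let $x^{t+1}=x^t-\hat g^t/L$, where $x^0$ is common and $\hat g^t$ is the estimate given by Theorem 1(2) on the local gradients at $x^t$.

**Corollary 1.** Let $f_H$ be $L$-smooth with $f_H(x^0)-\inf f_H\le\Delta$. Suppose that the covariance of $(\nabla f_i(x))_{i\in H}$ has operator norm at most $\zeta^2$ for all $x$. Suppose also that the gradients are encoded in a common fixed-point format with Euclidean error at most $\eta$. Then, with probability at least $1-T2^{-\lambda}$,
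$$\frac1T\sum_{t<T}\|\nabla f_H(x^t)\|^2\le\frac{2L\Delta}T+\big(\sqrt{90\kappa}\,(\zeta+\eta)+\eta\big)^2 .$$

**Heterogeneity.** Usual decentralized guarantees involve $\frac1n\sum_i\|\nabla f_i-\nabla f_H\|^2$, which sums the heterogeneity over all directions. Here only the worst direction matters. Applied to $f_i(x)=\frac12\|x-x_i\|^2$, Proposition 7 shows that a term of order $\delta\zeta^2$ is unavoidable.

## 5 Conclusion

Sparse networks can match the dimension-free accuracy of a trusted server, up to their optimal breakdown point and with the asymptotic bandwidth of gossip. Two questions remain open. The first is the best dependence on $1-\delta$ near the breakdown point. The second is whether the number of rounds and the additive overhead can be made polylogarithmic in $N$ on expanders.

## A Proofs

### A.1 Notations

Set $\varepsilon=b/\mu=\delta/2$ and $\alpha=1-\delta$. Let $\deg(i)\le1/4$ be the weight of all ports of $i$. The scaling gives $\mu\le\|L_h\|\le1/2$ and $b<1/4$. Nodes ignore messages longer than an honest node could send, and discard malformed board entries.

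Evaluating $L_h$ on the indicator of $T\subseteq H$ gives
$$w(T,H\setminus T)\ge\mu|T|\,(1-|T|/n).\tag{2}$$
In particular, for nonempty $T\subseteq H$,
$$w(i,H\setminus T)\le b\ \text{ for all }i\in T\quad\Longrightarrow\quad|T|\ge(1-\varepsilon)n>n/2.\tag{3}$$
Both facts hold in every map, since a map contains $\mathcal G_h$. Moreover, an honest vertex of a map has weight at most $b$ towards fake vertices, since its honest ports are used by honest edges.

### A.2 Consensus and board (Proposition 1)

Let $P_h$ be the $H\times H$ matrix with off-diagonal entries $w_{ij}$ and diagonal entries $1-\deg(i)$.

**Lemma 1 (Honest walks).** Every entry of $P_h^R$ is at least $\tau$.

*Proof.* Entrywise, $P_h\ge(1-b)I-L_h\ge0$. The middle matrix has eigenvalue $1-b$ on constants, and its other eigenvalues lie in $[0,(1-b)(1-\mu)]$. The entries of its $R$-th power are thus at least
$$(1-b)^R\big(1/n-(1-\mu)^R\big)\ge(1-b)^R/(2N).$$
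Since $1-b\ge e^{-2b}$, we have $(1-b)^R\ge\frac34(2N)^{-\delta}\ge\frac3{8N}$. ∎

We spread *items* by limiting the traffic accepted on each port, in the spirit of the random walks of Augustine et al. (2025). Each honest node is the source of at most one item. It sets $m_i^0(e)=Q$ if it is a source of $e$, and $m_i^0(e)=0$ otherwise. For $r<R$, it sends its counts to its neighbors and computes
$$m_i^{r+1}(e)=\Big\lfloor(1-\deg(i))\,m_i^r(e)+\sum_jw_{ij}\,\tilde m_j^r(e)\Big\rfloor .$$
Here $\tilde m_j^r(e)$ is the nonnegative integer received from $j$. It is replaced by zero if it would bring above $Q$ the total accepted on that port for step $r$, summed over all items.

Items may be processed in parallel or one after another. A node may *abstain* from an item, in which case it keeps its counts for that item at zero and ignores messages about it. Node $i$ *hears* $e$ if $m_i^R(e)\ge1$.

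**Lemma 2 (Rationed flooding).** Each honest node hears at most $Q$ items. If an item has an honest source and no honest node abstains from it, then all honest nodes hear it.

*Proof.* By induction, $\sum_em_i^r(e)\le Q$ for all honest $i$. This proves the first claim, and shows that honest counts are never refused. For an item as in the second claim, $m^{r+1}\ge P_hm^r-\mathbf 1$. Since $P_h\mathbf 1\le\mathbf 1$, Lemma 1 gives $m_i^R\ge Q\tau-R=1$. ∎

*Proof of Proposition 1.* We first obtain grades in the sense of Feldman and Micali (1997), using a threshold rule of the kind studied by LeBlanc et al. (2013).

In the procedure $\mathrm{Up}$, nodes announce their bits for $N$ rounds. A node switches to 1 when the ports announcing 1 weigh more than $b$. Unanimous bits are preserved. If at least half of the honest nodes start with 1, then by (3) some honest node switches in each round until all hold 1. The procedure $\mathrm{Down}$ is the same with 0 and 1 exchanged.

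From bits $a$, the nodes compute the grades
$$g=\mathrm{Down}(a)+\mathrm{Down}(\mathrm{Up}(a)).$$
If at most half of the honest bits are 1, all honest grades lie in $\{0,1\}$. Otherwise they all lie in $\{1,2\}$. Unanimous bits give $g=2a$.

Consensus runs $M+1$ phases, with one flooding item per phase. The port limits apply across all phases. Each phase proceeds as follows.

- The nodes compute their grades.
- A node that has grade 2 for the first time is a source of the item of this phase. Nodes of grade 0 abstain from it.
- A node's new bit is 1 if it has grade 2, or if it has grade 1 and hears the item. Otherwise it is 0.

A phase preserves unanimity. Suppose that some honest node ever has grade 2. In the first such phase it is a source and no honest node abstains, so all bits become 1. Otherwise, note that honest nodes hear at most $NQ=M$ items in total. In some phase none of them hears anything, and all bits become 0. This proves the first claim.

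For posting, each node floods its string as an item. The nodes then run one consensus for every possible string, in parallel, on the bit "I heard this string". The board consists of the strings with decision 1. It contains the honest strings, and only strings heard by some honest node, of which there are at most $M$.

Zeros are encoded by silence. If no honest node heard a string, all honest bits and counts of its instance remain zero, whatever the adversary sends. Honest messages thus mention at most $M$ instances. A node only tracks the instances it heard or received a message about, so the subroutine is cheap. ∎

### A.3 Mapping (Proposition 2)

*Construction.* Each node posts its identifier, port weights and label, which gives a board $B_0$. Then, for $k=1,\dots,M$:

- each node sends on each port the port number and the position of its own entry in $B_{k-1}$;
- it posts this position, together with the list of pairs received on its ports, which gives a board $B_k$.

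Each entry of $B_k$ thus names a *parent* in $B_{k-1}$. Let $U_M=B_M$, and let $U_{k-1}$ be the set of parents of $U_k$. Then $1\le|U_0|\le\dots\le|U_M|\le M$, so $|U_{k-1}|=|U_k|$ for some $k$. Take the first such $k$. Every element of $U_{k-1}$ has exactly one child in $U_k$.

The vertex set is $U_{k-1}$. A vertex takes its label and ports from its ancestor in $B_0$. For $u\ne v$, join port $a$ of $u$ to port $a'$ of $v$ when their weights agree, the child of $u$ lists $(a',v)$ at port $a$, and the child of $v$ lists $(a,u)$ at port $a'$.

The entries of an honest node form a chain from $B_0$ to $B_M$, and the chains of distinct honest nodes are disjoint. Each honest node therefore has its own vertex, and the unique child of that vertex is its true report. All honest edges are thus present, and Definition 1 holds.

*Trimming.* Let $P$ be the matrix of the current map. For each vertex $t$, run consensus on the bits $\mathbf 1\{(P^R)_{ti}\ge\tau\}$, $i\in H$. Take the first $t$ with decision 1, and delete all $u$ with $(P^{2R})_{tu}<\tau^2$. Repeat until nothing is deleted.

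The matrix $P$ dominates $P_h$ on $H\times H$, so by Lemma 1 every honest $t$ gets decision 1. The chosen $t$ satisfies $(P^R)_{ti}\ge\tau$ for some honest $i$. Hence $(P^{2R})_{tj}\ge\tau^2$ for all honest $j$, and no honest vertex is deleted. There are at most $M$ repetitions. At the end, $(P^{4R})_{uv}\ge(P^{2R})_{ut}(P^{2R})_{tv}\ge\tau^4$ for all $u,v$. ∎

### A.4 Roster and center (Proposition 3)

The roster combines a semidefinite relaxation on an expander (Arora et al., 2008; Oveis Gharan and Rezaei, 2015) with improvement by minimum cuts (Andersen and Lang, 2008). The center adapts the total variation median of Ben-Ameur et al. (2013).

Let $U$ be the vertex set of the map. For $g\in\mathbb Q^U$, define
$$\Phi_g(T)=w(T,U\setminus T)+g(T).$$
This function is submodular. It has a largest minimizer $T_g$, which is found by a maximum flow computation.

**Lemma 3 (Minimum cuts).** Let $T$ minimize $\Phi_g$, and set $D=H\setminus T$ and $a=|D|/n$. Then $g(D)\ge\mu n\,a(1-\varepsilon-a)$. The inequality is strict if $T=T_g$ and $a>0$.

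*Proof.* We have $0\le\Phi_g(T\cup D)-\Phi_g(T)\le b|D|-w(D,H\setminus D)+g(D)$. The first inequality is strict in the stated case. Apply (2). ∎

**Lemma 4 (Fractional rosters).** From the map, one can compute $\mathrm{poly}(N)$ vectors $z\in[0,1]^U$, one of which satisfies $z(U)\le n$ and $z(H)\ge(1-\varepsilon)n$.

*Proof.* We assume exact optimization here, and treat precision below. For each $t\in U$ and $k\in[N]$, consider the polytope of symmetric matrices $X$ such that, for all $u,v$,
$$X_{tt}=1,\quad0\le X_{uv}\le X_{uu}\le1,\quad\sum_{v'}X_{uv'}\le kX_{uu},\quad\sum_{v'}w_{uv'}(X_{uu}-X_{uv'})\le bX_{uu}.$$
If it is nonempty, maximize the smallest eigenvalue over it. Output the rows $z=X_{u,:}/X_{uu}$ for all $u$ with $X_{uu}>0$.

For $t\in H$ and $k=n$, the matrix $\mathbf 1_H\mathbf 1_H^T$ is feasible, so the maximizer is positive semidefinite. Let $Y$ be its $H\times H$ block, so that $\operatorname{Tr}Y\ge1$. Since $L_h\succeq\mu(I-\mathbf 1\mathbf 1^T/n)$,
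$$\mu\Big(\operatorname{Tr}Y-\frac1n\sum_{u,v\in H}Y_{uv}\Big)\le\langle L_h,Y\rangle\le b\operatorname{Tr}Y.\tag{4}$$
The second inequality sums the last constraint over $u\in H$ and drops nonnegative terms. Hence some $u\in H$ with $Y_{uu}>0$ has $\sum_{v\in H}Y_{uv}\ge(1-\varepsilon)nY_{uu}$. Its row is the required vector. ∎

*Proof of Proposition 3(1).* Call a set *closed* if each of its vertices has weight at most $b$ towards its complement. Let $\mathrm{core}(T)$ be the largest closed subset of $T$, obtained by repeatedly deleting violating vertices. The set $H$ is closed. By (3), a closed set contains either no honest vertex or at least $(1-\varepsilon)n$ of them.

For each $z$ of Lemma 4, set $g_u=\mu(1-2\varepsilon-z_u)$, and form the candidate $\mathrm{core}(T_g)$. Let $D=H\setminus T_g$ and $a=|D|/n$. If $0<a\le\varepsilon$, then
$$g(D)\le\mu na(1-2\varepsilon)\le\mu na(1-\varepsilon-a),$$
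which contradicts Lemma 3. So either $a=0$ and the candidate contains $H$, or $a>\varepsilon$ and it is disjoint from $H$.

Now take the good vector of Lemma 4. If $a>\varepsilon$, then $z(D)\ge(a-\varepsilon)n\ge a(a-\varepsilon)n$. This again gives $g(D)\le\mu na(1-\varepsilon-a)$, a contradiction. Thus $H\subseteq T_g$. The inequality $\Phi_g(T_g)\le\Phi_g(H)$ gives $g(T_g\setminus H)\le bn$, and so
$$(1-2\varepsilon)\,|T_g\setminus H|\le\varepsilon n+z(U\setminus H)\le2\varepsilon n .$$
This candidate has at most $n/(1-\delta)$ vertices.

Each node outputs the smallest candidate containing its own vertex, with a common rule for ties. All honest nodes choose among the same candidates, so the output is common.

*Precision.* The ellipsoid method maximizes a concave Lipschitz function, computable to any precision in polynomial time, over a rational polytope to accuracy $\eta$ in time polynomial in the input size and $\log(1/\eta)$ (Grötschel et al., 1988). It returns a point of the polytope with $X\succeq-\eta I$. Then (4) holds with $b'=b+\eta N$ in place of $b$.

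Carry out the cut and core steps with $b'$. This gives $|S|\le n\mu/(\mu-2b')$. The number $n\mu/(\mu-2b)$ is a fraction with denominator at most $N$. For a small enough $\eta=1/\mathrm{poly}(N)$, the two bounds therefore have the same integer part. ∎

*Proof of Proposition 3(2).* Let $p=\frac12-\varepsilon=\alpha/2$. For $W\subseteq S$, set $g=-\mu/2$ on $W$ and $g=\mu/2$ elsewhere. Suppose that $|H\setminus W|=p'n$ with $p'<p$. Every $D\subseteq H$ of size $an>0$ satisfies
$$\frac{g(D)}{\mu n}\le\min\Big(\frac a2,\ p'-\frac a2\Big)<a\Big(\frac12+p-a\Big)=a(1-\varepsilon-a).$$
For $a\le p'$, the strict inequality follows from $a<p$. For $a>p'$, the gap is $(a-p')(1-a)+a(p-p')>0$. By Lemma 3, every minimizer of $\Phi_g$ contains $H$.

Complements of minimizers of $\Phi_g$ minimize $\Phi_{-g}$. Hence, if $|H\cap W|<pn$, every minimizer of $\Phi_g$ is disjoint from $H$.

The *vote* on $W$ is the consensus on the bits $\mathbf 1\{i\in T_g\}$. It is 1 if $|H\setminus W|<pn$, and 0 if $|H\cap W|<pn$. Let $m$ be the largest of the values $y_u$ for which $\{u\in S:y_u\ge m\}$ has vote 1. The smallest value qualifies, so $m$ exists.

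At least $pn$ honest values are at least $m$. The set $\{u\in S:y_u>m\}$ is empty or has vote 0, so at least $pn$ honest values are at most $m$. With $\bar y$ the honest mean, this gives $p(m-\bar y)^2\le\operatorname{Var}_H(y)$. Therefore
$$\frac1n\sum_{i\in H}(y_i-m)^2\le\Big(1+\frac2\alpha\Big)\operatorname{Var}_H(y)\le\frac3\alpha\operatorname{Var}_H(y).\qquad∎$$

### A.5 Filter (Proposition 4)

Each failure sets a positive weight to zero, and weights never increase. Hence at most $|S|$ tests fail.

Suppose that all tests are valid. Let $F=S\setminus H$, so that $|F|\le\delta n/\alpha$. In a failed test, normalizing $\|v\|=1$,
$$\sum_{u\in S}q_ut_u\ge v^T\Gamma_Av>\frac{15n\beta}{\alpha^2},\qquad\sum_{i\in H}q_it_i\le\frac{3n\beta}\alpha .$$
Thus $r(H)\le\frac\alpha5r(S)$, which implies $r(H)\le\frac\alpha4r(F)$.

Rounding gives back at most $|F|/|S|$ of fake weight per failure. The sum of $r(F)$ over all failures is therefore at most $2|F|$. The honest weight lost is at most $\alpha|F|/2\le\delta n/2$, so $q(H)\ge n/2$ at all times.

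Now consider a test that passes, and drop the subscript $A$. Let $\theta^H$ be the $q$-weighted mean on $H$. We have $q(H)(\theta^H-\bar x)=-\sum_H(1-q_i)(x_i-\bar x)$. By Cauchy–Schwarz in each direction, $\|\theta^H-\bar x\|^2\le2\delta\beta$.

Next, $\|\Gamma\|\le30n\beta/\alpha^3$, and
$$q(H)(\theta^H-\theta)=\sum_{i\in H}q_i(x_i-\theta)=-\sum_{u\in F}q_u(x_u-\theta).$$
Applying Cauchy–Schwarz to each of the two sums gives
$$\|\theta^H-\theta\|^2\le\|\Gamma\|\min\Big(\frac1{q(H)},\frac{|F|}{q(H)^2}\Big)\le\frac{60\beta}{\alpha^3}\min\Big(1,\frac{2\delta}\alpha\Big)\le\frac{240\,\delta\beta}{\alpha^3}.$$
The result follows from $(\sqrt{240}+\sqrt2)^2\le300$. ∎

### A.6 Audits (Proposition 5)

Honest vertices and edges pass the first two cleaning steps, and trimming preserves them. This proves the first claim.

If the audit is clean, the labels describe an execution on $\mathcal M$, restricted to $B$, in which every vertex follows the protocol and every message arrives unchanged. All inputs are in range, so there is no overflow, and every total equals $|S|q(S)\theta_B$. Honest labels are truthful, which proves the second claim.

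For the third claim, let $\rho,\rho'\in[0,1]$ be the Perron eigenvalues of $P=P_{\mathcal M}$ and $P'=P_{\mathcal M'}$. Let $\psi,\psi'$ be their positive unit eigenvectors. Since $\mathcal M$ is trimmed,
$$\psi_u\ge\rho^{4R}\psi_u=(P^{4R}\psi)_u\ge\tau^4\|\psi\|_1\ge\tau^4,$$
and the same holds for $\psi'$.

Call a port of $u\in\mathcal M'$ *lost* if it is unused, while the same port of $\pi(u)$ is used in $\mathcal M$. The map $\pi$ preserves diagonal entries, ports and edges. Therefore
$$\rho\,(\psi\circ\pi)-P'(\psi\circ\pi)=e,$$
where $e_u$ is the sum, over the lost ports of $u$, of the port weight times the value of $\psi$ at the other end in $\mathcal M$. Taking the inner product with $\psi'$ gives
$$(\rho-\rho')\,\langle\psi',\psi\circ\pi\rangle=\langle\psi',e\rangle,\qquad\text{where }0<\langle\psi',\psi\circ\pi\rangle\le M.$$
Thus $\rho'\le\rho$ always, and $\rho'\le\rho-\tau^8/(NM)$ if some port is lost. At most $NM\tau^{-8}$ replacements lose a port.

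If no port is lost, the image of $\pi$ is stable under adjacency. Since $\mathcal M$ is connected, $\pi$ is onto. It is then an isomorphism unless $\mathcal M'$ has more vertices than $\mathcal M$. Maps have at most $M$ vertices, so fewer than $M$ replacements of this kind occur in a row. The bound follows. ∎

### A.7 Common sampling (Proposition 6)

Let $s=\lceil\lambda+\log_2(2KM/\xi^2)\rceil$. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max(K,2Ms/\xi^2)$ elements, and set $d_0=|\mathbb F|^2$. Assign to each coordinate $c$ a pair $(a_c,a'_c)\in\mathbb F^2$, using all pairs equally often. Fix a surjective additive map $\phi$ from $\mathbb F$ to $\mathbb F_2^{\log_2K}$.

Each honest node posts $s$ random bits. Concatenate the sorted board after a leading 1, and read the result as the coefficients of a polynomial $p$ of degree at most $Ms$. Distinct boards give distinct polynomials. The parts are the level sets of
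$$h_p(c)=\phi\big(a'_c\,p(a_c)\big).$$

Fix a nontrivial character $\chi$ of $\mathbb F_2^{\log_2K}$, and let $u_p=\chi\circ h_p\in\{\pm1\}^d$. In this proof, inner products and norms are normalized by $1/d$. For $p\ne p'$, averaging over $a'_c$ gives
$$\langle u_p,u_{p'}\rangle=\Pr_{a\in\mathbb F}\big[p(a)=p'(a)\big]\in[0,\xi^2/2].$$
Suppose that $t\ge1$ boards satisfy $|\langle f,u_p\rangle|>\xi$. Summing their vectors with suitable signs yields
$$t^2\xi^2<\Big\|\sum\pm u_p\Big\|^2\le t+t^2\xi^2/2,$$
so $t<2/\xi^2$.

Over all characters, at most $2K/\xi^2$ boards are bad in this sense. They depend only on $f$, and together they contain at most $2KM/\xi^2$ strings. The actual board contains the fresh string of any fixed honest node. It is therefore bad with probability at most $2KM\xi^{-2}2^{-s}\le2^{-\lambda}$, whatever the adversary adds. For a board that is not bad, expanding the indicator of each part in characters gives the claim. ∎

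### A.8 Analysis of AuditedAveraging (Theorem 1)

**Lemma 5 (Cost and agreement).** For every $\sigma^2$ and every outcome of the random draws, the honest outputs are equal, and the cost is as stated in Theorem 1(1).

*Proof.* All decisions to repeat, accept or stop are common, and so is the output on $J_0$. Consider an accepted block. If an honest node had received an announcement different from its total, a coordinate of disagreement would be in $C$. This contradicts Proposition 5(2). Since $\mathcal G_h$ is connected and contained in $\mathcal M$, all honest results on the block are equal.

There are at most $\mathrm{poly}(N)$ replacements of the map, and at most $M$ failed tests for each map. These bounds do not depend on $K$. For $c_0$ large enough, there are thus at most $2K$ attempts. The traffic per edge is as follows.

- The exchange of inputs costs $O(d\omega)$ bits.
- There are at most $MNd/K$ heavy coordinates, so the rest of Steps 1 and 2 costs $\mathrm{poly}(N)(1+d\omega/K)$.
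- Each tree sum costs $O(d\omega/K)$, for a total of $O(d\omega)$.
- Each audit covers at most $3d/K^2+2M$ coordinates. All audits together cost $\mathrm{poly}(N)(d/K+K)\omega$.
- The other operations cost $K\,\mathrm{poly}(N)(\omega+\lambda+\log K)$.

None of these polynomials depends on $K$. Taking $c_0$ large enough makes the total $O(d\omega)+\mathrm{poly}(N,\omega,\lambda)$, including the effect of padding. Each attempt takes $\mathrm{poly}(N)$ rounds and polynomial local time. ∎

**Lemma 6 (Accuracy).** If $\sigma^2\ge\|\Sigma\|$, then $\|\hat x-\bar x\|^2\le5\kappa\sigma^2$ with probability at least $1-2^{-\lambda}$.

*Proof.* Let $Z$ be the $n\times d$ matrix with rows $x_i-\bar x$. For every set $A$ of coordinates, $\|\Sigma_A\|=\|Z_AZ_A^T\|/n$.

*1. Light coordinates.* For honest $i,j$, we have $\|x_i-x_j\|^2\le2\|Z\|^2\le2N\sigma^2$. If $c$ is light and $ij$ is an honest edge, then $(x_{i,c}-x_{j,c})^2\le2NK\sigma^2/d$. Honest edges weigh at most $n/8$ in total, and $\mu\ge1/N$. Therefore
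$$\Sigma_{cc}\le\frac1{n\mu}\sum_{ij\in\mathcal G_h}w_{ij}(x_{i,c}-x_{j,c})^2\le\nu,\qquad Z_{ic}^2\le N\nu.\tag{5}$$

*2. The sampling event.* At each draw, let $J$ be the set being split: all light coordinates in Step 3, and the current block in Step 4(c). Apply Proposition 6 to the functions
$$\mathbf 1_J(c)\qquad\text{and}\qquad\mathbf 1_J(c)\,\frac{Z_{ic}Z_{jc}}{N\nu}\quad(i,j\in H).$$
In Step 4(c), also apply it to
$$\mathbf 1_J(c)\,\min\Big(1,\frac{(y_c-\bar x_c)^2}{16\kappa N^2\nu}\Big),\tag{6}$$
where $y$ is the result of a fixed honest node. If $\sigma=0$, omit the functions involving $\nu$.

All these functions are determined before the draw. There are at most $(2K+1)(N^2+2)$ of them. We run Proposition 6 with parameter $\lambda+O(\log N)$, so that all its conclusions hold with probability at least $1-2^{-\lambda}$. We work on this event.

*3. All tests are valid.* Let $A$ be a part of $J$. Each entry of $Z_AZ_A^T-\frac1KZ_JZ_J^T$ has absolute value at most $\xi dN\nu\le\sigma^2/K^2$. Hence
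$$\|\Sigma_A\|\le\frac{\|\Sigma_J\|}K+\frac{\sigma^2}{K^2},\qquad|A|\le\frac{|J|}K+\frac d{K^2}.$$
Blocks thus satisfy $\|\Sigma_{J_k}\|\le2\sigma^2/K$ and $|J_k|\le2d/K$. Audit samples satisfy $\|\Sigma_A\|\le3\sigma^2/K^2$ and $|A|\le3d/K^2$.

The tests on single coordinates are valid by (5), and those on $J_0$ are valid since $\|\Sigma_{J_0}\|\le\sigma^2$. By Proposition 4, the algorithm never stops early, and its squared error on $J_0$ is at most $\kappa\sigma^2$.

*4. Accepted blocks.* Let $J$ be accepted with common result $y$. For $c\in C$, Propositions 4 and 5 give $(y_c-\bar x_c)^2\le\kappa\nu$. By (5), $(y_c-x_{i,c})^2\le2(\kappa+N)\nu$ for all honest $i$.

An honest node for which this last inequality failed somewhere on $J$ would have put such a coordinate in $C$. The inequality therefore holds on all of $J$. Using (5) and $\kappa\ge1/N$,
$$(y_c-\bar x_c)^2\le6(\kappa+N)\nu\le16\kappa N^2\nu\qquad\text{for all }c\in J.$$
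If $\sigma=0$, the error on $J$ is zero. Otherwise the truncation in (6) is inactive, and
$$\frac1K\|y-\bar x_J\|^2\le\|y_A-\bar x_A\|^2+16\,\xi d\,\kappa N^2\nu\le\frac{3\kappa\sigma^2}{K^2}+\frac{\kappa\sigma^2}{K^2}.$$
The second inequality uses $y_A=\theta_A$ and the test on $A$. Each of the $K$ blocks thus contributes at most $4\kappa\sigma^2/K$. Adding the error on $J_0$ gives $5\kappa\sigma^2$. ∎

*Proof of Theorem 1.* The first part is Lemmas 5 and 6. For the second, we use the selection rule of Lepski (1990).

The inputs are integer vectors, so either $\Sigma=0$ or $\frac1{2N}\le\|\Sigma\|\le d4^\ell$. Run Algorithm 1 in parallel for the $O(\omega)$ values
$$\sigma^2\in\{0\}\cup\big\{2^j/(2N):0\le j\le\lceil\log_2(2Nd4^\ell)\rceil\big\},$$
with $\lambda$ increased by $O(\log\omega)$. The outputs $\hat x(\sigma)$ are common. Return $\hat x(\hat\sigma)$, where $\hat\sigma$ is the smallest value such that
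$$\|\hat x(\hat\sigma)-\hat x(\sigma)\|\le2\sqrt{5\kappa}\,\sigma\qquad\text{for all }\sigma\ge\hat\sigma\text{ in the grid.}$$

Let $\sigma_*^2$ be the smallest grid value that is at least $\|\Sigma\|$, so that $\sigma_*^2\le2\|\Sigma\|$. With probability at least $1-2^{-\lambda}$, all runs with $\sigma\ge\sigma_*$ satisfy the bound of Lemma 6. Then $\sigma_*$ satisfies the selection rule, so $\hat\sigma\le\sigma_*$. The triangle inequality gives $\|\hat x(\hat\sigma)-\bar x\|\le3\sqrt{5\kappa}\,\sigma_*$, and squaring gives the bound $90\kappa\|\Sigma\|$. ∎

### A.9 Optimality and optimization

*Proof of Proposition 7.* In both constructions, all edges have the same small weight $w$, the inputs are scalars, and every node follows the protocol. One execution is then consistent with several choices of $H$. By a union bound, the guarantees for up to three such choices hold together with positive probability.

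For the first claim, write $\delta=2k/m$ with integers $k,m$. Take a complete graph with $m$ nodes holding 0 and $k$ nodes holding 1. Any $m$ nodes form an admissible honest set, with $\mu=mw$ and $b=kw$. If $H$ consists of the nodes holding 0, they must output 0. If $H$ contains the $k$ nodes holding 1, its mean is $k/m$ and its variance is $\frac km(1-\frac km)$. The output 0 then forces $\kappa'\ge k/(m-k)=\delta/(2-\delta)$.

For the second claim, take four cliques of $m$ nodes in a row, with consecutive cliques completely joined and with inputs $0,0,1,1$. Any two consecutive cliques form an admissible honest set, with $\mu=2mw$ and $b=mw$. The first two cliques must output 0, and the last two must output 1. The middle two then disagree. ∎

*Proof of Corollary 1.* The encoded gradients have a covariance of norm at most $(\zeta+\eta)^2$, and their mean is within $\eta$ of $\nabla f_H(x^t)$. By Theorem 1 and a union bound,
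$$\|\hat g^t-\nabla f_H(x^t)\|\le\sqrt{90\kappa}\,(\zeta+\eta)+\eta\qquad\text{for all }t<T,$$
with probability at least $1-T2^{-\lambda}$. Smoothness gives
$$f_H(x^{t+1})\le f_H(x^t)-\frac1{2L}\|\nabla f_H(x^t)\|^2+\frac1{2L}\|\hat g^t-\nabla f_H(x^t)\|^2 .$$
Summing over $t<T$ proves the claim. ∎
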